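\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{palatino}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lo}[1]{\mathsf{#1}}
\newcommand{\Hm}[1]{\mathsf{H}\mu\mathsf{#1}}
\newcommand{\Hk}[1]{\mathsf{H}^k\mu\mathsf{#1}}
\newcommand{\tuple}[1]{{\langle #1 \rangle}}

\title{Kozen's Axioms over the Intuitionistic and G\"odel Modal Cubes:\\ Completeness and Non-Finite Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kozen's Hilbert-style system for the $\mu$-calculus over the fifteen logics of the intuitionistic modal cube and their fifteen G\"odel--Dummett variants, each interpreted over its birelational models.
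We prove that the system is weakly complete for exactly four of them: $\lo{IK45}$, $\lo{ID45}$, $\lo{IKB5}$, and $\lo{IS5}$.
These four $\mu$-calculi have the finite model property and are decidable.
For the other twenty-six logics, which include $\lo{IS4}$ and the G\"odel--Dummett variant of $\lo{S5}$, the system stays incomplete after adding the substitution instances of any set of valid sentences with a bounded number of propositions.
\end{abstract}

\section{Introduction}
We determine the logics $\lo L$ in the intuitionistic and G\"odel--Dummett modal cubes for which the system $\Hm L$, obtained by adding Kozen's fixed-point axioms and rules to $\lo L$, proves all sentences valid in the birelational models of $\lo L$.
We prove completeness and the finite model property for $\lo{IK45}$, $\lo{ID45}$, $\lo{IKB5}$, and $\lo{IS5}$.
We then prove that, in each of the other twenty-six cases, the valid sentences are not even finitely axiomatizable over $\Hm L$.

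Kozen~\cite{kozen} axiomatized fixed-points by an unfolding axiom and an induction rule, and Walukiewicz~\cite{walukiewicz} showed that these suffice over the classical logic $\lo K$.
They also suffice over many restricted classes of classical frames.
Baltag, Bezhanishvili, and Fern\'andez-Duque~\cite{bbf} proved this for a family of logics which includes $\lo{K4}$, $\lo{S4}$, and $\lo{S4.3}$.
See~\cite{dawarotto,goldblatthodkinson} for the related tangle operators.

The intuitionistic modal logic $\lo{IK}$ goes back to Fischer Servi~\cite{fischerservi}.
Its extensions by the axioms $\lo D$, $\lo T$, $\lo B$, $\lo 4$, and $\lo 5$ form the intuitionistic modal cube~\cite{simpson}.
The strongest of them is $\lo{IS5}$, also called $\lo{MIPC}$, which is the one-variable fragment of intuitionistic predicate logic; see~\cite{ono} for its finite model property.
Requiring the intuitionistic relation to be locally linear gives the G\"odel--Dummett cube.

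Fixed-points are eliminable from intuitionistic propositional logic~\cite{ruitenburg,ggs}.
In the presence of modalities, complete Hilbert systems are known for intuitionistic common knowledge~\cite{jagermarti,zenger}, and Afshari \emph{et al.}~\cite{demystifying} obtained a completeness theorem for a constructive fragment of the classical $\mu$-calculus.
Pacheco~\cite{pacheco26} gave non-wellfounded proof systems for the full $\mu$-calculus over $\lo{CK}$, $\lo{IK}$, and $\lo{GK}$.
He asked whether Kozen-style systems prove the same theorems, over these and over other non-classical modal logics.
His earlier preprint~\cite{pacheco23} derived completeness over $\lo{IS5}$ from a collapse of the $\mu$-calculus to modal logic.
A note added to that preprint reports that the collapse is false and that the completeness proof fails with it.

\subparagraph*{Our contribution}
We answer Pacheco's question for every logic in the two cubes.
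We do not treat $\lo{CK}$.

We first prove that $\Hm{IS5}$ is complete after all.
In a subdirectly irreducible algebra, a single fixed-point free formula certifies that values which are correct above the root are also correct at the root.
We preserve this certificate in a filtration.
The passage to a maximal counterexample is related to the final theories of~\cite{bbf}, and our normal form uses the fixed-point identities of Ghilardi, Gouveia, and Santocanale~\cite{ggs}.
We then transfer completeness to the other three logics, using Pitts' uniform interpolation theorem~\cite{pitts} for two of them.

For the remaining logics, we build algebras which refute a valid sentence, but which look like Kripke models to all sentences with few propositions.
This is a familiar strategy for refuting finite axiomatizability; see, for example,~\cite{mss}.
We find three obstructions.
For the non-Euclidean logics, the Kripke semantics validates a non-constructive principle about infinite paths, similar to the constant domain axiom of intuitionistic temporal logic~\cite{jungle}.
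For the Euclidean G\"odel--Dummett logics, linearity forces a tangle which the induction rule cannot detect.
For $\lo{IK5}$ and $\lo{ID5}$, such a tangle is forced by a world which sees only part of a cluster.

\section{Intuitionistic \texorpdfstring{$\mu$}{mu}-calculus}
\subsection{Syntax and Kripke Semantics}
The \emph{formulas} are given by
\[
\varphi := P \mid X \mid \bot \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \varphi\to\varphi \mid \Box\varphi \mid \Diamond\varphi \mid \mu X.\varphi \mid \nu X.\varphi ,
\]
where $P$ ranges over propositions and $X$ over variables.
A variable is \emph{positive} (\emph{negative}) in $\varphi$ iff each of its free occurrences lies in an even (odd) number of antecedents.
We form $\mu X.\varphi$ and $\nu X.\varphi$ only when $X$ is positive in $\varphi$.
We let $\eta$ range over $\mu$ and $\nu$, and put $\top:=\bot\to\bot$.
Substitution avoids capture.
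A \emph{sentence} has no free variables.
A formula is \emph{propositional} iff it has no modalities or fixed-point operators, and \emph{modalized} iff it begins with $\Box$ or $\Diamond$.

\begin{definition}
An \emph{$\lo{IK}$-frame} is a triple $\tuple{W,\preceq,R}$, where $\preceq$ is a preorder on $W\neq\emptyset$ and $R\subseteq W^2$ satisfies:
\begin{itemize}
\item \emph{forward confluence}: if $w\preceq w'$ and $wRv$, then $w'Rv'$ for some $v'\succeq v$;
\item \emph{backward confluence}: if $wRv\preceq v'$, then $w'Rv'$ for some $w'\succeq w$.
\end{itemize}
It is \emph{locally linear} iff any two $\preceq$-successors of a world are $\preceq$-comparable.
A \emph{model} is a frame with an assignment of $\preceq$-upsets to the propositions.
\end{definition}

The propositional connectives have their usual intuitionistic meaning, and
\begin{itemize}
\item $w\models\Box\varphi$ iff $u\models\varphi$ whenever $w\preceq vRu$;
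\item $w\models\Diamond\varphi$ iff $u\models\varphi$ for some $u$ with $wRu$.
\end{itemize}
The operators $\mu$ and $\nu$ denote least and greatest fixed-points in the lattice of upsets.
Over $\lo{IK}$-frames this agrees with the semantics of~\cite{pacheco26}.
We write $\|\varphi\|$ for the set of worlds satisfying $\varphi$, and $w\sqsubseteq u$ iff $w\preceq vRu$ for some $v$.
Truth is unchanged by passing to a \emph{generated} submodel, that is, one closed under $\preceq$ and $R$.
By a \emph{finite model} we mean one with finitely many worlds in which $\preceq$ is a partial order.
This convention only strengthens our completeness theorem.

\subsection{Hilbert Systems}
The logic $\lo{IK}$ has the rules of modus ponens and necessitation.
Its axioms are the intuitionistic tautologies and
\begin{gather*}
\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad
\Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi),\qquad \Diamond\bot\to\bot,\\
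\Diamond(\varphi\lor\psi)\to\Diamond\varphi\lor\Diamond\psi,\qquad
\lo{FS}:\ (\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi).
\end{gather*}
We consider the following further axioms, with their conditions on $R$:
\begin{center}
\begin{tabular}{c|l|l}
$\lo D$ & $\Box\varphi\to\Diamond\varphi$ & serial\\
$\lo T$ & $(\Box\varphi\to\varphi)\land(\varphi\to\Diamond\varphi)$ & reflexive\\
$\lo B$ & $(\Diamond\Box\varphi\to\varphi)\land(\varphi\to\Box\Diamond\varphi)$ & symmetric\\
$\lo 4$ & $(\Box\varphi\to\Box\Box\varphi)\land(\Diamond\Diamond\varphi\to\Diamond\varphi)$ & transitive\\
$\lo 5$ & $(\Diamond\Box\varphi\to\Box\varphi)\land(\Diamond\varphi\to\Box\Diamond\varphi)$ & Euclidean
\end{tabular}
\end{center}
The \emph{intuitionistic cube} consists of nine non-Euclidean and six Euclidean logics:
\begin{gather*}
\lo{IK},\ \lo{ID},\ \lo{IT},\ \lo{IK4},\ \lo{ID4},\ \lo{IS4},\ \lo{IKB},\ \lo{IDB},\ \lo{ITB};\\
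\lo{IK5},\ \lo{ID5},\ \lo{IK45},\ \lo{ID45},\ \lo{IKB5},\ \lo{IS5}.
\end{gather*}
We axiomatize $\lo{IS4}$ by $\lo T,\lo 4$; $\lo{IKB5}$ by $\lo B,\lo 4,\lo 5$; and $\lo{IS5}$ by $\lo T,\lo 4,\lo 5$.
The \emph{G\"odel--Dummett cube} $\lo{GK},\dots,\lo{GS5}$ is obtained by adding $(\varphi\to\psi)\lor(\psi\to\varphi)$, whose frame condition is local linearity.
An \emph{$\lo L$-frame} is an $\lo{IK}$-frame satisfying the conditions for the axioms of $\lo L$.
A sentence is \emph{$\lo L$-valid} iff it holds at all worlds of all $\lo L$-models.

\begin{definition}
The system $\Hm L$ consists of the axioms and rules of $\lo L$, applied to arbitrary formulas, together with
\[
\varphi(\mu X.\varphi)\to\mu X.\varphi,\qquad
\nu X.\varphi\to\varphi(\nu X.\varphi),\qquad
\frac{\varphi(\psi)\to\psi}{\mu X.\varphi\to\psi},\qquad
\frac{\psi\to\varphi(\psi)}{\psi\to\nu X.\varphi}.
\]
A \emph{$k$-rule} $\varphi_1,\dots,\varphi_m/\varphi$ consists of sentences with at most $k$ propositions in total.
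It is \emph{$\lo L$-sound} iff $\varphi$ holds throughout every $\lo L$-model throughout which $\varphi_1,\dots,\varphi_m$ hold.
The system $\Hk L$ extends $\Hm L$ by all substitution instances of all $\lo L$-sound $k$-rules.
\end{definition}
We allow $m=0$.
So any extension of $\Hm L$ by the substitution instances of finitely many $\lo L$-valid sentences is contained in some $\Hk L$.

The following theorem is our main result.
Part~(1) is proved in Sections~\ref{sec:s5} and~\ref{sec:45}, and part~(2) in Section~\ref{sec:nfa}.
\begin{theorem}\label{thm:main}
Let $\lo L$ belong to the intuitionistic cube or to the G\"odel--Dummett cube.
\begin{enumerate}
\item If $\lo L$ is $\lo{IK45}$, $\lo{ID45}$, $\lo{IKB5}$, or $\lo{IS5}$, then a sentence is provable in $\Hm L$ iff it is $\lo L$-valid, iff it holds throughout all finite $\lo L$-models. Hence $\lo L$-validity is decidable.
\item Otherwise, for every $k$, some $\lo L$-valid sentence is not provable in $\Hk L$.
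\end{enumerate}
\end{theorem}

\subsection{Algebraic Semantics}
Consider a Heyting algebra with monotone operations $\Box$ and $\Diamond$.
Evaluate formulas recursively, taking $\mu X.\varphi$ to be the least $a$ with $\varphi(a)\le a$, and $\nu X.\varphi$ to be the greatest $a$ with $a\le\varphi(a)$.
The algebra is a \emph{$\mu$-algebra} iff these elements exist for all formulas and valuations.
They are then fixed-points, and formulas are monotone in their positive variables and antitone in their negative variables.
When a valuation is fixed, we identify formulas with their values.

A \emph{$\mu\lo L$-algebra} is a $\mu$-algebra in which $\Box1=1$ and the axioms of $\lo L$ always have value $1$.
The upsets of an $\lo L$-frame form one.
By the Lindenbaum construction, $\Hm L\vdash\varphi$ iff $\varphi$ always has value $1$ in all $\mu\lo L$-algebras.
In particular, $\Hm L$ is sound.

We use Ruitenburg's theorem~\cite{ruitenburg} in the following form; see~\cite[Proposition~4]{ggs}.
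If $X$ is positive in a propositional formula $\alpha(X,\vec U)$, then there is $m$ such that, in every Heyting algebra, $\mu X.\alpha$ and $\nu X.\alpha$ are the $m$-fold iterates $\alpha^m(\bot,\vec U)$ and $\alpha^m(\top,\vec U)$.

\begin{proposition}\label{prop:unfold}
Every sentence is equal, in all $\mu$-algebras, to a propositional combination of propositions and modalized sentences, with no new propositions.
The same holds for languages with several monotone modalities.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unfold}.
\end{proof}

Write $a\equiv_c b$ for $a\land c=b\land c$.
\begin{proposition}\label{prop:local}
Let $c\le\Box c$ in a $\mu\lo{IK}$-algebra.
\begin{enumerate}
\item If $a_i\equiv_c b_i$ for all $i$, then $\varphi(\vec a)\equiv_c\varphi(\vec b)$.
\item Let $X$ be positive in $\varphi$. If $c\land\varphi(a)\le a$, then $c\land\mu X.\varphi\le a$. If $c\land a\le\varphi(a)$, then $c\land a\le\nu X.\varphi$.
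\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

An element $c$ of a $\mu\lo{IK}$-algebra is \emph{stable} iff $\Diamond c\le c\le\Box c$.
The stable elements form a Heyting subalgebra.
Closure under the lattice operations is immediate.
For implication, if $c$ and $d$ are stable, then $c\to d\le\Diamond c\to\Box d\le\Box(c\to d)$ and $\Diamond(c\to d)\land c\le\Diamond(c\to d)\land\Box c\le\Diamond d\le d$.
Axioms $\lo 4$ and $\lo 5$ say that all elements $\Box a$ and $\Diamond a$ are stable.
In the presence of $\lo T$, stable elements satisfy $\Diamond c=c=\Box c$.
In an $\lo{IS5}$-frame, $\sqsubseteq$ is a preorder and the stable sets are its upsets.

\section{Completeness of \texorpdfstring{$\Hm{IS5}$}{HmuIS5}}\label{sec:s5}
In this section, we prove that $\Hm{IS5}$ is complete for finite models.
We first reduce to fixed-points which have stable values.
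We then show how to certify these values by a fixed-point free formula, and finally build a finite model satisfying the certificate.

\subsection{Basic Definitions}
A formula is \emph{boxed} iff it contains no $\nu$ and all its fixed-point subformulas have the form $\mu Y.\Box\theta$.

\begin{proposition}\label{prop:boxed}
Every sentence is $\Hm{IS5}$-provably equivalent to a boxed sentence.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:boxed}.
\end{proof}

An \emph{opremum} of a $\mu\lo{IS5}$-algebra is a greatest element among the stable elements different from $1$.

\begin{lemma}\label{lem:quotient}
Let $s\ne1$ be a stable element of a $\mu\lo{IS5}$-algebra.
There is a quotient $\mu\lo{IS5}$-algebra in which the image of $s$ is an opremum.
The quotient map preserves the values of all formulas.
\end{lemma}
\begin{proof}
Let $F$ be maximal among the filters of the lattice of stable elements which omit $s$.
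Identify $a$ and $b$ iff $a\equiv_cb$ for some $c\in F$.
This is a congruence by Proposition~\ref{prop:local}(1).
By induction on formulas, values exist in the quotient and are preserved: Proposition~\ref{prop:local}(2) says that the images of $\mu X.\varphi$ and $\nu X.\varphi$ are still extremal.

A stable element $[a]$ of the quotient equals $[\Box a]$, so it is the image of a stable element $d$.
If $[d]\neq1$, then $d\notin F$, and maximality gives $c\in F$ with $c\land d\le s$.
So $[d]\le[s]$.
Finally, $[s]\ne1$ since $s\notin F$.
\end{proof}

\subsection{Certificates}
Fix a boxed sentence $\varphi$ in which each variable is bound at most once.
Enumerate its fixed-point subformulas as $\xi_i=\mu Y_i.\theta_i$, for $1\le i\le r$, with outer ones first.
So $\theta_i$ begins with $\Box$, and the free variables of $\xi_i$ are among $Y_1,\dots,Y_{i-1}$.
Define sentences $\xi_i^*:=\xi_i(\xi_1^*,\dots,\xi_{i-1}^*)$.

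Let $S,Z_1,\dots,Z_r$ be new propositions.
Given a subformula $\psi$ of $\varphi$, obtain $\psi^\circ$ by replacing each occurrence of a variable $Y_j$ which is bound in $\psi$ by $S\land Z_j$, and deleting all fixed-point operators.
The \emph{certificate} is the fixed-point free sentence
\[
\chi:=\Box\bigwedge_{i}\bigl(Z_i\leftrightarrow\xi_i^\circ(Z_1,\dots,Z_{i-1})\bigr).
\]

\begin{lemma}\label{lem:cert}
Fix a valuation in a $\mu\lo{IS5}$-algebra with opremum $s$.
Suppose that $S=s$ and that $Z_i\equiv_s\xi_i^*$ for all $i$.
Then $\chi=1$ iff $Z_i=\xi_i^*$ for all $i$.
\end{lemma}
\begin{proof}
First, let $f$ be a monotone map with stable values and least prefixed point $m$.
Then
\begin{equation}\label{eq:onestep}
m=f(s\land m).
\end{equation}
Indeed, $m=f(m)$ is stable.
If $m\ne1$, then $s\land m=m$.
If $m=1$, then $f(s)\not\le s$, and so $f(s)=1$.

We claim that $\psi(\vec a)=\psi^\circ(\vec a)$ for every subformula $\psi$, whenever each free variable $Y_j$ is given a value $a_j\equiv_s\xi_j^*$.
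We use induction on $\psi$.
The only non-trivial case is $\psi=\xi_i$.
By Proposition~\ref{prop:local}, $m:=\xi_i(\vec a)$ satisfies $m\equiv_s\xi_i^*\equiv_sZ_i$.
So~\eqref{eq:onestep} gives $m=\theta_i(\vec a,s\land Z_i)$.
As $s\land Z_i\equiv_s\xi_i^*$, the induction hypothesis gives $m=\theta_i^\circ(\vec a,s\land Z_i)=\xi_i^\circ(\vec a)$.

Therefore $\chi=1$ iff $Z_i=\xi_i(Z_1,\dots,Z_{i-1})$ for all $i$.
By induction on $i$, the unique solution of these equations is $Z_i=\xi_i^*$.
\end{proof}

\subsection{Completeness}
\begin{theorem}\label{thm:s5}
If a sentence $\varphi$ holds throughout all finite $\lo{IS5}$-models, then $\Hm{IS5}\vdash\varphi$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:boxed} and soundness, we may suppose that $\varphi$ is as in the previous subsection.
Obtain $\varphi^-$ from $\varphi$ by replacing each outermost fixed-point subformula $\xi_i$ by $Z_i$.
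Let $\Theta$ be the least set containing $\chi$ and $\varphi^-$ which is closed under subformulas and under the substitution $[\top/S]$.
It is a finite set of fixed-point free sentences.
For $\theta\in\Theta$, obtain $\theta^*$ by substituting $\top$ for $S$ and $\xi_i^*$ for each $Z_i$.
For $t\subseteq\Theta$, put $t^*:=\bigwedge_{\theta\in t}\theta^*$.
Let
\[
\Sigma:=\{\theta^*\mid\theta\in\Theta\}\cup\{\Diamond t^*\mid t\subseteq\Theta\}.
\]
Note that $\varphi=(\varphi^-)^*\in\Sigma$.
The \emph{type} of a world is the set of members of $\Sigma$ it satisfies.
The type of a prime filter is the set of members of $\Sigma$ whose values it contains.
Call $\tau\subseteq\Sigma$ \emph{realizable} iff it is the type of a world in a finite $\lo{IS5}$-model.

Fix a valuation in a $\mu\lo{IS5}$-algebra $A$, and consider the stable element
\[
s:=\bigwedge_{\tau\text{ not realizable}}\Box\Bigl(\bigwedge\tau\to\bigvee(\Sigma\setminus\tau)\Bigr).
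\]
Every prime filter containing $s$ has a realizable type, and so contains $\varphi$.
It is thus enough to prove $s=1$.

Suppose $s\ne1$.
By Lemma~\ref{lem:quotient}, we may suppose that $s$ is an opremum of $A$.
Some conjunct of $s$ is not $1$, so there is a prime filter $x_0$ whose type is not realizable.
We reach a contradiction by realizing this type.

\smallskip\noindent\emph{The old worlds.}
In $A$, give $S$ the value $s$ and $Z_i$ the value $\xi_i^*$.
Then $\chi=1$ by Lemma~\ref{lem:cert}, and $\theta\equiv_s\theta^*$ for all $\theta\in\Theta$ by Proposition~\ref{prop:local}.
Let $\mathcal C$ be the set of prime filters omitting $s$; it contains $x_0$.
A stable element belongs to $x\in\mathcal C$ iff it equals $1$.
For $x\in\mathcal C$, put $t_x:=\{\theta\in\Theta\mid\theta\in x\}$.

For each prime filter $y$ containing $s$, choose a finite $\lo{IS5}$-model generated by a world $w_y$ with the same type as $y$.
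Make the choice depend only on this type.
Let $N$ be the disjoint union of these finitely many models; it may be empty.
In $N$, make $S$ true everywhere and interpret $Z_i$ by $\|\xi_i^*\|$.
We have:
\begin{enumerate}
\item[(a)] for $\theta\in\Theta$, $w_y\models\theta$ iff $\theta\in y$;
\item[(b)] for $x\in\mathcal C$, every world of $N$ has an $R$-successor satisfying all of $t_x$.
\end{enumerate}
For (a), note that $\theta$ and $\theta^*$ agree both in $N$ and in $y$.
For (b), the stable element $\Diamond\bigwedge t_x$ belongs to $x$, so it equals $1$.
Hence $s\le\Diamond t_x^*$, and $\Diamond t_x^*$ holds at each $w_y$.
As it defines a stable set, it holds throughout $N$.

\smallskip\noindent\emph{The new worlds.}
Extend $N$ to a model $M$ by the set of new worlds $T:=\{t_x\mid x\in\mathcal C\}$.
For $t,t'\in T$ and $w\in N$, put:
\begin{itemize}
\item $tRt'$ always, with no $R$-edges between $T$ and $N$;
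\item $t\preceq t'$ iff $t\subseteq t'$, and $t\preceq w$ iff $w$ satisfies all of $t$ in $N$;
\item $t\models P$ iff $P\in t$, for each proposition $P$.
\end{itemize}
Then $\preceq$ is a partial order, propositions denote upsets, $R$ is an equivalence relation, and $N$ is a generated submodel.
To check forward confluence at $t\in T$, let $t\preceq w$ and $tRt'$.
If $w\in T$, then $wRt'$.
If $w\in N$, then (b) gives $w'\succeq t'$ with $wRw'$.
Backward confluence follows because $R$ is symmetric.
So $M$ is a finite $\lo{IS5}$-model.

By (b), $t\sqsubseteq w$ for all $t\in T$ and all worlds $w$ of $M$.
Therefore $N$ is an opremum of the algebra of upsets of $M$.
Also, $\|S\|=N$.

\smallskip\noindent\emph{Truth at the new worlds.}
We show by induction on $\theta\in\Theta$ that $t_x\models\theta$ iff $\theta\in x$, for all $x\in\mathcal C$.
The cases of propositions, $\bot$, $\land$, and $\lor$ are immediate.
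\begin{itemize}
\item Suppose $\alpha\to\beta\in x$ and $t_x\preceq w\models\alpha$.
If $w\in N$, then $w\models\alpha\to\beta$.
If $w=t_{x'}$, then $\alpha\to\beta$ and $\alpha$ belong to $x'$.
In both cases $w\models\beta$.
Suppose $\alpha\to\beta\notin x$.
Take a prime filter $y\supseteq x$ containing $\alpha$ and omitting $\beta$.
Then $t_y$ if $y\in\mathcal C$, and $w_y$ otherwise, lies above $t_x$, satisfies $\alpha$, and refutes $\beta$.

\item We have $t_x\models\Diamond\alpha$ iff $\alpha$ belongs to some member of $\mathcal C$.
This settles the case, since for every $a\in A$,
\begin{equation}\label{eq:diamond}
a\in\textstyle\bigcup\mathcal C\iff a\not\le s\iff\Diamond a\not\le s\iff\Diamond a=1\iff\Diamond a\in x.
\end{equation}

\item We have $t_x\models\Box\alpha$ iff $\alpha$ holds throughout $M$, and $\Box\alpha\in x$ iff $\alpha=1$.
If $\alpha=1$, then $\alpha$ holds throughout $T$.
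By (a), each $w_y$ satisfies $\Box\alpha$, so $\alpha$ also holds throughout $N$.
If $\alpha\ne1$, some prime filter $y$ omits $\alpha$, and $t_y$ or $w_y$ refutes it.
\end{itemize}

\noindent\emph{The fixed-points.}
In particular, $\chi$ holds at the new worlds, and so throughout $M$.
As $N$ is a generated submodel, $\|Z_i\|$ and $\|\xi_i^*\|$ agree on $N$.
Lemma~\ref{lem:cert}, now applied to the upsets of $M$, shows that they agree everywhere.
So, for $\theta\in\Theta$ and $x\in\mathcal C$,
\[
t_x\models\theta^*\iff t_x\models\theta[\top/S]\iff\theta[\top/S]\in x\iff\theta^*\in x.
\]
By~\eqref{eq:diamond}, it follows that $t_x\models\Diamond t^*$ iff $\Diamond t^*\in x$, for all $t\subseteq\Theta$.
Thus the world $t_{x_0}$ has the same type as $x_0$, a contradiction.
\end{proof}

\section{\texorpdfstring{$\Hm{IK45}$, $\Hm{ID45}$, and $\Hm{IKB5}$}{HmuIK45, HmuID45, and HmuIKB5}}\label{sec:45}
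In this section, we transfer Theorem~\ref{thm:s5} to the other three logics.
We first deal with worlds which have an $R$-successor, and then with those which do not.

\begin{lemma}\label{lem:box}
If $\Hm{IS5}\vdash\varphi$, then $\Hm{IK45}\vdash\Box\varphi$.
\end{lemma}
\begin{proof}
Fix a valuation in a $\mu\lo{IK45}$-algebra.
We show $\Box\varphi=1$ by induction on the derivation.
From $\lo 5$ and $\lo{FS}$ we get $\Box(\Box\psi\to\psi)$ and $\Box(\psi\to\Diamond\psi)$, which covers $\lo T$.
The other axioms, modus ponens, and necessitation are immediate.
For the $\mu$-rule, let $c:=\theta(\psi)\to\psi$ and suppose $\Box c=1$.
Then $c\le\Box c$, so Proposition~\ref{prop:local}(2) gives $c\le(\mu X.\theta)\to\psi$.
Hence $\Box((\mu X.\theta)\to\psi)=1$.
For the $\nu$-rule, argue in the same way with $c:=\psi\to\theta(\psi)$.
\end{proof}

Pitts' theorem~\cite{pitts} provides, for each propositional formula $\alpha(\vec P,\vec Q)$, a propositional formula $\beta(\vec Q)$ with the following property.
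For every propositional $\gamma$ in which no member of $\vec P$ occurs, $\gamma\to\alpha$ is an intuitionistic tautology iff $\gamma\to\beta$ is.
In particular, $\beta\to\alpha$ is one.

\begin{lemma}\label{lem:serial}
Let $\lo L$ be $\lo{IK45}$, $\lo{ID45}$, or $\lo{IKB5}$.
If a sentence $\varphi$ holds throughout all finite $\lo L$-models, then $\Hm L\vdash\Diamond\top\to\varphi$.
\end{lemma}
\begin{proof}
Let $\lo L=\lo{IKB5}$.
By Theorem~\ref{thm:s5} and Lemma~\ref{lem:box}, $\Hm L$ proves $\Box\varphi$, and so $\Box\Box\varphi$.
It then proves $\Diamond\top\to\Diamond\Box\varphi$, and we apply $\lo B$.

Let $\lo L$ be $\lo{IK45}$ or $\lo{ID45}$.
By Proposition~\ref{prop:unfold}, suppose $\varphi=\alpha(\vec P,\vec\delta)$, where $\alpha(\vec P,\vec Q)$ is propositional and the sentences $\delta_j$ are modalized.
Let $\beta(\vec Q)$ be given by Pitts' theorem.
We claim that $\beta(\vec\delta)$ holds throughout every finite $\lo{IS5}$-model $N$.

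Suppose not.
Take a new proposition $E_U$ for each upset $U$ of $N$.
Let $\gamma$ be the conjunction of the formulas
\[
E_\emptyset\to\bot,\qquad (E_U\star E_V)\leftrightarrow E_{U\star V}\quad(\star\in\{\land,\lor,\to\}),\qquad Q_j\leftrightarrow E_{\|\delta_j\|}.
\]
Interpreting $E_U$ by $U$ and $Q_j$ by $\|\delta_j\|$ refutes $\gamma\to\beta$.
So $\gamma\to\alpha$ is not a tautology either.
Take a propositional model on a finite poset $K$ in which $\gamma$ holds everywhere and $\alpha$ fails somewhere.
The map $U\mapsto\|E_U\|^K$ is a homomorphism of finite Heyting algebras.
By finite duality, it is $h^{-1}$ for some $h:K\to N$ which maps the $\preceq$-successors of each $v\in K$ onto those of $h(v)$.

Form the disjoint union of $K$ and $N$, and for $v\in K$ let the $R$-successors of $v$ be those of $h(v)$.
Both confluence conditions follow from the property of $h$, and $R$ is serial, transitive, and Euclidean.
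The worlds $v$ and $h(v)$ have the same $R$-successors and the same $\sqsubseteq$-successors, so they satisfy the same modalized sentences.
Hence $\delta_j$ agrees with $Q_j$ on $K$, and $\varphi$ fails in a finite $\lo L$-model.
This proves the claim.

By Theorem~\ref{thm:s5} and Lemma~\ref{lem:box}, $\Hm L\vdash\Box\beta(\vec\delta)$.
In any $\mu\lo L$-algebra, $\beta(\vec\delta)$ is stable.
Therefore $\Diamond\top\le\Diamond\beta(\vec\delta)\le\beta(\vec\delta)\le\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By soundness, it is enough to refute each unprovable sentence $\varphi$ in a finite $\lo L$-model.
Decidability then follows by searching for proofs and finite countermodels in parallel.
For $\lo{IS5}$ we use Theorem~\ref{thm:s5}.
For $\lo{ID45}$, which proves $\Diamond\top$, we use Lemma~\ref{lem:serial}.

Let $\lo L$ be $\lo{IK45}$ or $\lo{IKB5}$, and write $\varphi=\alpha(\vec P,\vec\delta)$ as above.
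Let $\Sigma$ consist of $\Diamond\top$ and the sentences $\alpha'(\vec P,\vec\delta)$ with $\alpha'$ a subformula of $\alpha$.
We now take types with respect to this set, and prime filters in the Lindenbaum algebra.
If a prime filter $y$ contains $\Diamond\top$ and has type $\tau$, then $\Diamond\top\to(\bigwedge\tau\to\bigvee(\Sigma\setminus\tau))$ is unprovable.
By Lemma~\ref{lem:serial}, $\tau$ is the type of a world $w_y$ in a finite $\lo L$-model.
Let $N$ be the disjoint union of one such model for each such type.

Add a new world $t$ for each type of a prime filter omitting $\Diamond\top$.
Define $\preceq$ and the valuation as in the proof of Theorem~\ref{thm:s5}, but add no $R$-edges.
The result is a finite $\lo L$-model.

We check that each new world $t$, coming from a prime filter $x$, has type $t$.
A sentence $\Diamond\psi$ is false at $t$ and does not belong to $x$.
If $\Box\psi\in t$, then $t\models\Box\psi$, as every world above $t$ with an $R$-successor lies in $N$ and satisfies $\Box\psi$.
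If $\Box\psi\in\Sigma\setminus t$, then $\Diamond\top\to\Box\psi\notin x$ by $\lo{FS}$.
So some prime filter $y\supseteq x$ contains $\Diamond\top$ and omits $\Box\psi$, and $t\preceq w_y\not\models\Box\psi$.
The propositional connectives are handled as in the proof of Theorem~\ref{thm:s5}.
Thus the type of every prime filter occurs in our model, and one of these types omits $\varphi$.
\end{proof}

\section{Non-Finite Axiomatizability}\label{sec:nfa}
In this section, we prove Theorem~\ref{thm:main}(2).
We may suppose $k\ge2$.
Put $n:=2^{3k}+1$, and call the elements of $\mathbb Z_n$ \emph{colors}.

We use frames with infinitely many levels, each of which omits one color.
We attach finitely many new points to an imaginary limit level, in which all colors are present.
Any $k$ propositions fail to distinguish some two colors.
For these propositions, the limit level can be replaced by an actual level.

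\subsection{Basic Definitions}
\begin{definition}
Fix a finite set of \emph{kinds}, at most three of which are \emph{colored}.
A \emph{sort} is either an uncolored kind, or a colored kind together with a color.
Let $C$ be the set of sorts.
A \emph{layered frame} is an $\lo{IK}$-frame $G$ whose worlds are the pairs $(\ell,\sigma)\in\omega\times C$ such that $\sigma$ does not have color $\ell\bmod n$.
We call $\ell$ the \emph{level} of the world.

An upset $a$ of $G$ is \emph{tame} iff, for each sort, it contains either cofinitely many or finitely many worlds of that sort.
Let $\lim a\subseteq C$ be the set of sorts for which the first case holds.

The frame $G$ is \emph{uniform} iff, for every sentence $\psi$ and every tame valuation of its propositions, there is $\ell_0$ such that $\psi$ has the same truth value at any two worlds of level at least $\ell_0$ which have the same kind and agree on these propositions.
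\end{definition}
In a uniform frame, all formulas have tame values under tame valuations.

\begin{definition}
An \emph{attachment} for $G$ is a finite set $F$ of new points, with a sort $x^+\in C$ and a set $R[x]\subseteq F\cup C$ for each $x\in F$.

Let $c\ne d$ be colors and let $\ell\equiv c\pmod n$.
Define $e:C\to G$ by $e(\sigma):=(\ell,\sigma')$, where $\sigma'$ is $\sigma$ with its color changed to $d$ if that color was $c$.
The \emph{approximation} $G_e$ extends $G$ by the points of $F$ as follows.
The $\preceq$-successors of $x\in F$ are $x$ and the worlds $w\succeq e(x^+)$.
Its $R$-successors are the members of $(R[x]\cap F)\cup e(R[x]\cap C)$.
\end{definition}

Let $G$ be uniform and let $F$ be an attachment.
The \emph{limit algebra} $A$ consists of the sets $a\subseteq F\cup G$ such that the \emph{trace} $a\cap G$ is a tame upset, and $x^+\in\lim(a\cap G)$ for all $x\in a\cap F$.
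Write $\lim a$ for $\lim(a\cap G)$, and $\bar a$ for $(a\cap F)\cup\lim a$.
Meets and joins are intersections and unions.
The traces of $a\to b$, $\Box a$, and $\Diamond a$ are computed in $G$ from the traces of $a$ and $b$.
For $x\in F$, put
\begin{align*}
x\in a\to b&\iff (x\notin a\text{ or }x\in b)\text{ and }x^+\in\lim(a\to b),\\
x\in\Box a&\iff R[x]\subseteq\bar a\text{ and }x^+\in\lim\Box a,\\
x\in\Diamond a&\iff R[x]\cap\bar a\ne\emptyset\text{ and }x^+\in\lim\Diamond a.
\end{align*}
Since $\lim$ is monotone, $a'\cap a\subseteq b$ iff $a'\subseteq a\to b$.
So $A$ is a Heyting algebra.
The modalities are monotone and $\Box1=1$.

\begin{lemma}\label{lem:limit}
Suppose that $G$ is uniform and that all approximations are $\lo L$-frames.
Then $A$ is a $\mu$-algebra in which every theorem of $\Hk L$ always has value $1$.
\end{lemma}
\begin{proof}
We first show, by induction on formulas, that values exist in $A$ and that their traces are the corresponding values in $G$.
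Consider $\mu X.\psi$.
Let $f$ be the monotone map defined by $\psi$ on $A$, and let $m$ be the value of $\mu X.\psi$ in $G$, which is tame.
The elements of $A$ with trace $m$ form a finite non-empty lattice closed under $f$.
Let $m'$ be the least prefixed point of $f$ in this lattice.
If $f(a)\le a$, then the trace of $a$ is a prefixed point in $G$, so it contains $m$.
Then $a\cap m'$ is a prefixed point with trace $m$, and so $m'\le a$.
Thus $m'$ is the value of $\mu X.\psi$.
The case of $\nu$ is dual.

Now fix a valuation in $A$ and finitely many sentences with at most $k$ propositions in total.
We claim that they take the same values in $A$ as in some model based on an approximation.

Rename their bound variables apart.
For a subformula $\psi$, let $\psi^*$ be the sentence obtained by repeatedly replacing free variables by the fixed-point formulas binding them.
As $n>2^{3k}$, there are colors $c\ne d$ such that, for each colored kind, its sorts of colors $c$ and $d$ belong to $\lim P$ for the same propositions $P$ among our $k$.
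Define $e$ from $c$, $d$, and a large level $\ell\equiv c\pmod n$.
Then $e(\sigma)$ has the same kind and satisfies the same propositions as almost all worlds of sort $\sigma$.
By uniformity, if $\ell$ is large enough,
\begin{equation}\label{eq:limit}
e(\sigma)\in\|\psi^*\|^G\iff\sigma\in\lim\|\psi^*\|^G
\end{equation}
for all sorts $\sigma$ and all subformulas $\psi$.
It follows that the elements of $A$ with trace $\|\psi^*\|^G$ are exactly the upsets of $G_e$ with that trace.
In particular, the values of the propositions occurring in our sentences are upsets of $G_e$.

We show by induction on $\psi$ that it has the same value in $A$ and in $G_e$, whenever each free variable $X$ has a value with trace $\|X^*\|^G$.
Under this assumption, both values have trace $\|\psi^*\|^G$.
For the connectives and modalities, \eqref{eq:limit} turns the clauses defining $A$ into the truth clauses of $G_e$.
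For $\psi=\eta X.\theta$, both values are the extremal fixed-points of $\theta$ in the same finite lattice of sets with trace $\|X^*\|^G$.
On this lattice, the two interpretations of $\theta$ agree by the induction hypothesis.
This proves the claim.

By the claim, every $\lo L$-sound $k$-rule preserves the value $1$ under every valuation in $A$, and hence so do its substitution instances.
The axioms of $\lo L$ other than the intuitionistic tautologies are instances of $\lo L$-valid sentences with at most two propositions.
So $A$ is a $\mu\lo L$-algebra, and the lemma follows.
\end{proof}

In each case below, we give a uniform frame and an attachment whose approximations are $\lo L$-frames, and an $\lo L$-valid sentence which fails in $A$.

\subsection{The Non-Euclidean Logics}
\begin{lemma}\label{lem:noneuclid}
Theorem~\ref{thm:main}(2) holds for the eighteen non-Euclidean logics of the two cubes.
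\end{lemma}
\begin{proof}
Let $D(X):=\Diamond(P_0\land\Diamond(P_1\land\dots\Diamond(P_{3n-1}\land X)\dots))$ and
\[
\lambda_n:=\bigl(\nu X.Q\lor D(X)\bigr)\to\bigl(\mu Y.Q\lor\Diamond Y\bigr)\lor\bigl(\nu X.D(X)\bigr).
\]
This sentence is $\lo{IK}$-valid.
Indeed, let $U$ be the set of worlds which satisfy the antecedent and refute $\mu Y.Q\lor\Diamond Y$, and let $U'$ be its upward closure.
A world refuting $\mu Y.Q\lor\Diamond Y$ refutes $Q$, and its $R$-successors also refute $\mu Y.Q\lor\Diamond Y$.
Unfolding the antecedent thus gives $U\subseteq D(U')$.
As $D(U')$ is an upset, $U'\subseteq D(U')$, and so $U\subseteq\|\nu X.D(X)\|$.

We define two layered frames.
In both, the kinds are the elements of $\mathbb Z_3$, all are colored, and $\preceq$ is equality.
Write worlds as $(\ell,c,j)$, with $c$ a color and $j$ a kind.
In both, $F$ has one point $x$ for each sort $x^+$, and $R[x]\subseteq F$.
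\begin{itemize}
\item \emph{The transitive frame.}
Put $(\ell,c,j)R(\ell',c',j')$ iff $\ell'\le\ell$.
Let $R[x]:=F$.
\item \emph{The symmetric frame.}
Put $(\ell,c,j)E(\ell',c',j')$ iff $\ell'\le\ell$ and $j'=j+1$.
Let $R$ be the reflexive symmetric closure of $E$.
Let $R[x]$ consist of $x$ and all $y\in F$ such that $x^+$ and $y^+$ have different kinds.
\end{itemize}
In an approximation, the only proper $\preceq$-successor of $x\in F$ is $e(x^+)$, and $y\in R[x]$ implies $e(x^+)Re(y^+)$.
This gives both confluence conditions and local linearity.
So the approximations are $\lo{GS4}$-frames in the first case and $\lo{GTB}$-frames in the second.
For each of the eighteen logics $\lo L$, one of these two classes consists of $\lo L$-frames.

In the transitive frame, the truth of a modalized sentence depends only on the level, and changes at most once as the level grows.
As $\preceq$ is equality, Proposition~\ref{prop:unfold} gives uniformity.
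In the symmetric frame, first rewrite $\Diamond\psi$ as $\psi\lor\langle E\rangle\psi\lor\langle E^{-1}\rangle\psi$, and $\Box\psi$ dually.
For each kind, the truth of a sentence beginning with one of the new modalities again depends only on the level and changes at most once.
Proposition~\ref{prop:unfold} for the new modalities gives uniformity.

For $r<3n$, let $\sigma_r$ be the sort with color $r\bmod n$ and kind $r\bmod 3$, and let $x_r\in F$ have $x_r^+=\sigma_r$.
Interpret $P_r$ by $x_r$ together with the worlds of sort $\sigma_r$, and $Q$ by $G$.
We evaluate the three fixed-points in $A$.
\begin{itemize}
\item An infinite $R$-path in $G$ which runs cyclically through $\sigma_0,\dots,\sigma_{3n-1}$ has non-increasing levels.
In the symmetric frame, this is because each step raises the kind by one and so is an $E$-step.
Such a path would eventually visit all colors within one level, which is impossible.
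So $\nu X.D(X)$ has empty trace, and hence is empty.
\item As $R[x]\subseteq F$, the set $G$ is a prefixed point of $Q\lor\Diamond Y$.
So $\mu Y.Q\lor\Diamond Y=G$.
\item Read indices modulo $3n$.
Each world of sort $\sigma_r$ and level $\ell>0$ has an $R$-successor of sort $\sigma_{r+1}$ at level $\ell$ or $\ell-1$.
Also $x_{r+1}\in R[x_r]$.
Therefore $x_{r+1}\in a$ implies $x_r\in\Diamond a$, for all $a\in A$.
It follows that $a:=G\cup\{x_{3n-1}\}$ satisfies $a\le Q\lor D(a)$.
\end{itemize}
Thus $x_{3n-1}$ belongs to the antecedent of $\lambda_n$ but not to its consequent.
By Lemma~\ref{lem:limit}, $\Hk L\nvdash\lambda_n$.
\end{proof}

\begin{remark}
These approximations validate $P\lor(P\to Q)\lor(Q\to\bot)$, which axiomatizes the greatest non-classical intermediate logic.
By the proof of Lemma~\ref{lem:limit}, so does $A$.
Hence $\lambda_n$ remains unprovable if the propositional base is replaced by any intermediate logic other than classical logic.
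\end{remark}

\subsection{The Euclidean G\"odel--Dummett Logics}
The remaining cases use the following sentence, which denies the existence of a tangle in the sense of~\cite{dawarotto,goldblatthodkinson}:
\[
\zeta:=\mu Z.\bigvee_{c\in\mathbb Z_n}\Box(P_c\lor Z).
\]

\begin{lemma}\label{lem:tangle}
Let $U$ be a set of worlds of an $\lo{IK}$-model.
Suppose that, for all $u\in U$ and all colors $c$, there is $v\in U$ with $u\sqsubseteq v\not\models P_c$.
Then $\zeta$ fails throughout $U$.
\end{lemma}
\begin{proof}
Interpret $Z$ by the greatest upset disjoint from $U$.
Each $\Box(P_c\lor Z)$ fails throughout $U$, so its value is contained in $Z$.
Hence $\|\zeta\|\subseteq Z$.
\end{proof}

Let $G_1$ be the following layered frame.
It has an uncolored kind $g$ and one colored kind, with sorts $f_c$.
Two worlds are $R$-related iff they have the same level.
Put $w\preceq v$ iff $w=v$, or $v=(\ell,g)$ and $\ell$ is at most the level of $w$.
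This is a $\lo{GS5}$-frame.

The frame $G_1$ is uniform.
The worlds $(\ell,g)$ form a $\preceq$-chain, so each sentence has an eventually constant truth value on them.
A modalized sentence holds at $(\ell,f_c)$ iff it holds at $(\ell,g)$.
An implication holds at $(\ell,f_c)$ iff it holds there as a material implication and holds at $(\ell,g)$.
Uniformity follows by induction on the propositional combination given by Proposition~\ref{prop:unfold}.

Suppose each $P_c$ is false exactly at the worlds of sort $f_c$.
Then $\zeta$ holds throughout $G_1$, by induction on the level $\ell$.
Indeed, for $c=\ell\bmod n$, all worlds of level $\ell$ satisfy $P_c$ and all worlds of lower level satisfy $\zeta$, so $\Box(P_c\lor\zeta)$ holds at level $\ell$.

\begin{lemma}\label{lem:godel}
Theorem~\ref{thm:main}(2) holds for the six Euclidean logics of the G\"odel--Dummett cube.
\end{lemma}
\begin{proof}
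Let
\[
\rho_n:=\Bigl((\Box Q\to\zeta)\land\bigwedge_c\Diamond\bigl((\Box Q\to P_c)\to\Box Q\bigr)\Bigr)\to\Box Q.
\]
We show that $\rho_n$ is $\lo{GS5}$-valid.
Suppose that $w$ satisfies the antecedent and refutes $\Box Q$.
For each $c$, take an $R$-successor $w_c$ of $w$ satisfying $(\Box Q\to P_c)\to\Box Q$.
It refutes $\Box Q$, so there is $v_c\succeq w_c$ which satisfies $\Box Q$ and refutes $P_c$.
By forward confluence, each $v_c$ is $R$-related to a world above $w_0$.
By local linearity, any two of the $v_c$ are thus $\sqsubseteq$-comparable.
Let $v$ be $\sqsubseteq$-least among them, and put $U:=\{u\mid v\sqsubseteq u\sqsubseteq v\}$.

For each $c$, forward confluence gives $u_c\succeq w_c$ with $u_cRv$.
So $u_c\in U$, and $u_c$ is $\preceq$-comparable with $v_c$.
If $u_c\preceq v_c$, then $u_c\not\models P_c$.
If $v_c\preceq u_c$, then $v_c\in U$.
In both cases $U$ contains a world refuting $P_c$.
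By Lemma~\ref{lem:tangle}, $v\not\models\zeta$.
But $\Box Q\to\zeta$ defines a stable set and $w\sqsubseteq v\models\Box Q$, a contradiction.

In a $\lo{GK5}$-model, the worlds with an $R$-predecessor form a generated submodel, by backward confluence.
On it, $R$ is reflexive and Euclidean.
So $\Box\rho_n$ is valid for all six logics.

Take $G_1$, let $F$ have one point $x$ for each sort $x^+$, and let $R[x]:=F$.
The approximations are $\lo{GS5}$-frames: the worlds above $x\in F$ form a chain, and this chain meets every level up to that of $e$.
Interpret $Q$ by $G_1$.
Interpret $P_c$ by the set which omits just the worlds of sort $f_c$ and the point $x_c$ with $x_c^+=f_c$.

In $A$ we have $\Box Q=G_1\le\zeta$.
Since $f_c\notin\lim(\Box Q\to P_c)$, we have $x_c\notin\Box Q\to P_c$.
So $(\Box Q\to P_c)\to\Box Q$ contains $G_1\cup\{x_c\}$, and its diamond is $1$.
Thus $\rho_n=G_1$ and $\Box\rho_n=G_1\ne1$.
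By Lemma~\ref{lem:limit}, $\Hk L\nvdash\Box\rho_n$.
\end{proof}

\subsection{\texorpdfstring{$\lo{IK5}$ and $\lo{ID5}$}{IK5 and ID5}}
\begin{lemma}\label{lem:k5}
Theorem~\ref{thm:main}(2) holds for $\lo{IK5}$ and $\lo{ID5}$.
\end{lemma}
\begin{proof}
Let
\[
\kappa_n:=\Bigl(\Box\zeta\land\bigwedge_{c,d}(\Box P_c\to\Box P_d)\Bigr)\to\Box P_0.
\]
We show that $\kappa_n$ is $\lo{IK5}$-valid.
Suppose that $w$ satisfies the antecedent and refutes $\Box P_0$.
Let $U$ be the set of $R$-successors of worlds $w'\succeq w$ which refute $\Box P_0$.
It is non-empty, since $w\preceq w'Ru\not\models P_0$ for some $w'$ and $u$.
Let $u\in U$ be witnessed by $w'$, and let $c$ be a color.
Then $w'\not\models\Box P_c$, so $w'\preceq w''Rv\not\models P_c$ for some $w''$ and $v$.
As $w''$ refutes $\Box P_c$, it refutes $\Box P_0$, and so $v\in U$.
Forward confluence gives $u'\succeq u$ with $w''Ru'$.
As $R$ is Euclidean, $u'Rv$, and so $u\sqsubseteq v$.
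By Lemma~\ref{lem:tangle}, $\zeta$ fails throughout $U$, contradicting $w\models\Box\zeta$.

Extend $G_1$ to a layered frame $G_2$ by a new uncolored kind $r$.
The $\preceq$-successors of $(\ell,r)$ are the worlds $(\ell',r)$ with $\ell'\le\ell$.
Its only $R$-successor is $(\ell,g)$.
The frame $G_2$ is uniform, since $G_1$ is a generated subframe and the new worlds form a $\preceq$-chain.

Let $F:=\{x\}$, $x^+:=r$, and $R[x]:=\{g,f_0,\dots,f_{n-1}\}$.
In an approximation at level $\ell$, the point $x$ lies below $(\ell,r)$, and its $R$-successors are the worlds of $G_1$ of level $\ell$.
So $R$ is serial and Euclidean.
For $\ell'\le\ell$, we have $x\preceq(\ell',r)R(\ell',g)$.
The worlds $(\ell',g)$ lie above every $R$-successor of $x$, and they include all proper $\preceq$-successors of these worlds.
This gives both confluence conditions at $x$.
Hence the approximations are $\lo{ID5}$-frames.

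Interpret $P_c$ by the set which omits just the worlds of sort $f_c$.
Then $\zeta$ contains $G_1$, so $x\in\Box\zeta$.
For every $c$ we have $x\notin\Box P_c$, because $f_c\notin\lim P_c$.
All worlds $(\ell,r)$ satisfy every $\Box P_d$.
So $x\in\Box P_c\to\Box P_d$ for all $c$ and $d$.
Thus $x$ belongs to the antecedent of $\kappa_n$ but not to its consequent.
By Lemma~\ref{lem:limit}, $\Hk L\nvdash\kappa_n$.
\end{proof}

Lemmas~\ref{lem:noneuclid}, \ref{lem:godel}, and~\ref{lem:k5} cover $18+6+2=26$ logics.
This completes the proof of Theorem~\ref{thm:main}.

\section{Future Work}
Theorem~\ref{thm:main}(2) concerns substitution instances of axioms and of truth-preserving rules.
It does not exclude rules with freshness conditions, nor schemata which range over contexts $\varphi(X)$ as Kozen's own schemata do.
Can one such rule or schema complete $\Hm{IS4}$, $\Hm{IK5}$, or $\Hm{GS5}$?

One can also keep the Hilbert systems and change the semantics.
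Is $\Hm{IS4}$ complete for the $\mu\lo{IS4}$-algebras whose lattices are complete?

Finally, our proof that $\lambda_n$ is valid uses forward confluence.
So it says nothing about the question of~\cite{pacheco26} for $\lo{CK}$ itself.

\begin{thebibliography}{99}
\bibitem{demystifying} B.~Afshari, G.~E. Leigh, and G.~Men\'endez Turata. Demystifying $\mu$. arXiv:2401.01096, 2024.
\bibitem{bbf} A.~Baltag, N.~Bezhanishvili, and D.~Fern\'andez-Duque. The topological mu-calculus: completeness and decidability. arXiv:2105.08231, 2021.
\bibitem{jungle} J.~Boudou, M.~Di\'eguez, D.~Fern\'andez-Duque, and P.~Kremer. Exploring the jungle of intuitionistic temporal logics. arXiv:1912.12895.
\bibitem{dawarotto} A.~Dawar and M.~Otto. Modal characterisation theorems over special classes of frames. \emph{Annals of Pure and Applied Logic}, 161:1--42, 2009.
\bibitem{fischerservi} G.~Fischer Servi. Axiomatizations for some intuitionistic modal logics. \emph{Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino}, 42:179--194, 1984.
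\bibitem{ggs} S.~Ghilardi, M.~J. Gouveia, and L.~Santocanale. Fixed-point elimination in the intuitionistic propositional calculus (extended version). arXiv:1803.01552, 2018.
\bibitem{goldblatthodkinson} R.~Goldblatt and I.~Hodkinson. Spatial logic of modal mu-calculus and tangled closure operators. arXiv:1603.01766, 2016.
\bibitem{jagermarti} G.~J\"ager and M.~Marti. Intuitionistic common knowledge or belief. \emph{Journal of Applied Logic}, 18:150--163, 2016.
\bibitem{kozen} D.~Kozen. Results on the propositional $\mu$-calculus. \emph{Theoretical Computer Science}, 27:333--354, 1983.
\bibitem{mss} L.~L. Maksimova, D.~P. Skvortsov, and V.~B. Shehtman. The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. \emph{Soviet Mathematics Doklady}, 20:394--398, 1979.
\bibitem{ono} H.~Ono. On some intuitionistic modal logics. \emph{Publications of the Research Institute for Mathematical Sciences}, 13:687--722, 1977.
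\bibitem{pacheco23} L.~Pacheco. Game semantics for the constructive $\mu$-calculus. arXiv:2308.16697, 2023, with a later note by the author.
\bibitem{pacheco26} L.~Pacheco. The constructive $\mu$-calculus: game semantics and non-wellfounded proof systems. arXiv:2604.23273, 2026.
\bibitem{pitts} A.~M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{Journal of Symbolic Logic}, 57:33--52, 1992.
\bibitem{ruitenburg} W.~Ruitenburg. On the period of sequences $(A^n(p))$ in intuitionistic propositional calculus. \emph{Journal of Symbolic Logic}, 49:892--899, 1984.
\bibitem{simpson} A.~K. Simpson. \emph{The Proof Theory and Semantics of Intuitionistic Modal Logic}. PhD thesis, University of Edinburgh, 1994.
\bibitem{walukiewicz} I.~Walukiewicz. Completeness of Kozen's axiomatisation of the propositional $\mu$-calculus. \emph{Information and Computation}, 157:142--182, 2000.
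\bibitem{zenger} L.~Zenger. Intuitionistic common knowledge. arXiv:2605.00523, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:unfold}}\label{app:unfold}
We show by induction that every formula equals a propositional combination of propositions, variables, and modalized formulas.
The construction adds no propositions or free variables, and positive (negative) variables remain positive (negative).

Only the fixed-point case needs an argument.
By the induction hypothesis, we consider $\mu X.\alpha(X,\vec\delta(X))$, where $\alpha$ is propositional, the $\delta_j$ are modalized, and other letters are suppressed.
All occurrences of $X$ are positive, so $\alpha(a,\vec\delta(b))$ is monotone in both $a$ and $b$.
Let $m$ be the value of the formula.

We claim that $m$ is the least prefixed point of $a\mapsto\alpha(a,\vec\delta(m))$.
It is a prefixed point.
If $a$ is another one and $b:=a\land m$, then
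\[
\alpha(b,\vec\delta(b))\le\alpha(b,\vec\delta(m))\le a\land m=b.
\]
Hence $m\le b\le a$.

By Ruitenburg's theorem, $m=\alpha^p(\bot,\vec\delta(m))$ for some $p$ depending only on $\alpha$.
Writing the original formula for $m$ on the right gives a formula of the required form, with the required polarities.
The case of $\nu$ is dual.
We used nothing about the modalities except their monotonicity.

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
For a fixed formula $\varphi$, part~(1) implies part~(2).
If $c\land\varphi(a)\le a$, then $c\land\varphi(c\to a)\le a$, since $c\to a\equiv_ca$.
So $c\to a$ is a prefixed point, and $c\land\mu X.\varphi\le a$.
If $c\land a\le\varphi(a)$, then $c\land a\le\varphi(c\land a)$, since $c\land a\equiv_ca$.
So $c\land a\le\nu X.\varphi$.

We prove~(1) by induction on $\varphi$.
The relation $\equiv_c$ is a Heyting congruence.
If $a\equiv_cb$, then $c\le\Box c\le\Box(a\leftrightarrow b)$, and so $\Box a\equiv_c\Box b$ and $\Diamond a\equiv_c\Diamond b$.
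For $\varphi=\eta X.\psi$, put $m:=\varphi(\vec b)$.
The induction hypothesis gives $\psi(m,\vec a)\equiv_c\psi(m,\vec b)=m$.
By~(2) for $\psi$, we get $c\land\varphi(\vec a)\le m$ if $\eta=\mu$, and $c\land m\le\varphi(\vec a)$ if $\eta=\nu$.
Exchanging $\vec a$ and $\vec b$ gives the other inequality.

\section{Proof of Proposition~\ref{prop:boxed}}\label{app:boxed}
We work in an arbitrary $\mu\lo{IS5}$-algebra, and use two standard identities~\cite[Lemmas~1 and~2]{ggs}.
The \emph{diagonal identity} is $\eta X.f(X,X)=\eta X.\eta X'.f(X',X)$, for $f$ monotone in both arguments.
The \emph{rolling identity} is
\[
\eta X.f(g(X))=f\bigl(\eta'Y.g(f(Y))\bigr).
\]
Here $\eta'=\eta$ if $f$ and $g$ are both monotone, and $\eta'$ is the dual of $\eta$ if both are antitone.

Suppose first that $Y$ is positive in a boxed formula $\theta$ whose values are always stable.
Then $\mu Y.\theta=\mu Y.\Box\theta$, which is boxed.
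Also $\nu Y.\theta=\theta(\top)$, as in~\cite[Proposition~10]{ggs}.
Indeed, $c:=\theta(1)$ bounds all postfixed points.
It is stable and $c\equiv_c1$, so Proposition~\ref{prop:local} gives $c\le\theta(c)$.

We now show by induction that every formula equals a boxed formula with no new free variables, in which positive (negative) variables remain positive (negative).
Boxed formulas are closed under the connectives, the modalities, and substitution.
So it remains to treat $\eta X.\varphi$ with $\varphi$ boxed.

Write $\varphi=\alpha(X,\delta_1(X),\dots,\delta_q(X))$, where $\alpha$ is propositional and the $\delta_j$ are the maximal subformula occurrences beginning with $\Box$, $\Diamond$, or $\mu$.
Each $\delta_j$ is boxed and has stable values.
By the diagonal identity and Ruitenburg's theorem,
\[
\eta X.\varphi=\eta X.\beta(\delta_1(X),\dots,\delta_q(X))
\]
for a propositional formula $\beta(U_1,\dots,U_q)$ not containing $X$.
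For each $j$, either $U_j$ is positive in $\beta$ and $X$ is positive in $\delta_j$, or both are negative.

We remove the $\delta_j$ one at a time, now allowing $\beta$ to be any boxed formula with these properties.
If $q=0$, the fixed-point is $\beta$.
Otherwise, put $\vec U:=U_2,\dots,U_q$.
The rolling identity gives
\[
\eta X'.\beta(\delta_1(X'),\vec U)=\beta\bigl(\eta'Y.\delta_1(\beta(Y,\vec U)),\vec U\bigr).
\]
The formula $\delta_1(\beta(Y,\vec U))$ is boxed, has stable values, and is positive in $Y$.
By the special case above, the right-hand side equals a boxed formula $\beta'(\vec U)$.
Polarities are preserved, since the inner copies of $\beta$ occur positively and $\delta_1$ occurs with the same polarity as before.
By the diagonal identity,
\[
\eta X.\beta(\delta_1(X),\dots,\delta_q(X))=\eta X.\beta'(\delta_2(X),\dots,\delta_q(X)).
\]
After $q$ such steps we obtain a boxed formula.

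\end{document}
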